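\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Optimal Polynomial-Time Risk Bound for\\ Contractive Implicit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of an implicit network is a fixed point of a trainable layer. When the layer is a $\kappa$-contraction, uniform convergence shows that an empirical risk minimizer generalizes, but finding one is a nonconvex problem. We determine exactly how much of this guarantee is available in polynomial time. Consider layers that are affine in their parameters before the activation, trained with the loss that matches the activation. On every data distribution, one pass of Jacobian-free backpropagation has risk at most $1/(1-\kappa^2)$ times that of the best $\kappa$-contractive network, plus a vanishing term. This factor is optimal. If learning parity with noise is subexponentially hard, no efficient learner of any kind achieves a smaller factor, already for two ReLU neurons. For the squared loss, finding weights that achieve a smaller factor is NP-hard. For networks unrolled for $K$ supervised steps, the optimal factor is $1+\kappa^2+\dots+\kappa^{2(K-1)}$.
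\end{abstract}

\section{Introduction}
An implicit network, or deep equilibrium model \citep{bai2019,elghaoui2021}, makes a prediction by solving an equation. Given an input $d$ and parameters $\psi\in\R^p$, it returns a state $x^\star_{\psi,d}\in\R^n$ with
\begin{equation}
x^\star_{\psi,d}=T_\psi(x^\star_{\psi,d};d),\qquad T_\psi(x;d)=\sigma\big(A_\psi(x;d)\big).
\label{eq:fixed_point}
\end{equation}
Here $\sigma$ is an activation, a projection onto a constraint set, or the identity. The basic example is $A_\psi(x;d)=Wx+Ud+b$. We consider tasks in which the state itself is compared with the label, as in image reconstruction \citep{gilton2021}.

\citet{fung2024} bound the generalization gap of such networks uniformly over $\psi$ when $T_\psi$ is contractive. Polynomially many samples therefore suffice for an empirical risk minimizer to compete with the best network in the class. They stress that their boundedness hypothesis describes a class of functions and is not a statement about what an optimizer does. They also note that contractivity is often not enforced during training, and they leave open a comparison with unrolled networks under matched assumptions.

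These points lead to a question that uniform convergence cannot answer: \emph{how close to the best implicit network can a network that is trained in polynomial time come?} The risk is nonconvex in $\psi$ even when $A_\psi$ is affine in $\psi$. Moreover, a popular training method, Jacobian-free backpropagation (JFB) \citep{fung2022}, does not follow the gradient of the risk. It differentiates through one application of the layer and ignores the dependence of the fixed point on $\psi$.

\subsection{Our Contribution}
We answer this question with an exact constant, and JFB attains it. Let $\OPT$ be the least risk of a network whose map $A_\psi(\cdot\,;d)$ is a $\kappa$-contraction. Risk is measured in the loss that matches $\sigma$, which is the squared loss for the identity and the cross-entropy for the softmax.
\begin{itemize}
\item For layers that are affine in $\psi$, one pass of JFB over $N$ samples has expected risk at most
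\[
\frac{\OPT}{1-\kappa^2}+\mathcal{O}(N^{-1/2})
\]
(Theorem~\ref{thm:upper}). No relation between inputs and labels is assumed, the initialization is arbitrary, and the networks visited during training need not be contractive.
\item No polynomial-time algorithm has a smaller factor. Under a subexponential hardness assumption for noisy parities, this holds for two ReLU neurons and for learners that may output any efficiently computable predictor (Theorem~\ref{thm:lpn}). Under $\mathrm{P}\neq\mathrm{NP}$, it holds for training the weights with the squared loss (Theorem~\ref{thm:np}).
\item The same bounds give the optimal factors for single-layer, monotone and projected gradient descent networks (Section~\ref{sec:examples}).
\item For $K$ unrolled steps with a target at each step, the optimal factor is $\sum_{j<K}\kappa^{2j}$ for every $\kappa>0$ (Theorem~\ref{thm:unrolled}). Thus contractivity is necessary and sufficient for a factor that stays bounded as the depth grows.
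\end{itemize}
The upper bounds come from one inequality, which says that the JFB direction acts as a subgradient of the nonconvex loss up to the factor $1-\kappa^2$. The lower bounds place a hard problem in the equality case of this inequality.

\begin{table}[t]
\caption{Nomenclature}
\centering
\small
\vspace{1mm}
\begin{tabular}{l|l}
\hline
$m,n,p$: input, state and parameter dimensions & $N$: number of samples\\
$d\in\mathcal{D}$, $y\in\R^n$: input and label & $\Psi\subset\R^p$: admissible parameters\\
$A_\psi(x;d)$: layer before the activation & $\sigma=\nabla G$: activation\\
$z$: pre-activation, $x=\sigma(z)$: state & $\ell(z,y)$: matching loss\\
$\psi^\circ$: parameters of the comparison network & $\hat\psi$: output of JFB\\
$\kappa$: Lipschitz constant of $A_{\psi^\circ}$ in $x$ & $\mu=\sqrt{1-\kappa^2}$ (for $\kappa<1$)\\
$L_\psi$: bound on $\partial_\psi A_\psi$ & $\zeta$: linearization error in $\psi$\\
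$\cL$: risk under the chosen forward pass & $\cL^\star$: risk at the unique fixed point\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Implicit Networks}.
Generalization bounds for implicit networks were given by \citet{pabbaraju2021} in the monotone case and by \citet{fung2024} in the contractive case. Global guarantees for gradient methods are known for equilibrium models that are linear in the state \citep{kawaguchi2021} and for over-parameterized ReLU models near a random initialization \citep{gao2022a,gao2022b}. We know of no earlier approximation ratio for nonlinear implicit networks with arbitrary labels, and of no matching hardness result.

\medskip
\noindent\textbf{Jacobian-Free Backpropagation}.
\citet{fung2022} show that JFB is a descent direction if the parameter Jacobian of the layer is well conditioned. \citet{bolte2023} bound its distance from the true gradient by a term proportional to $\kappa/(1-\kappa)$ and obtain approximate critical points. \citet{gelphman2026} prove convergence to stationary points in control problems, under contractivity, rank, conditioning and variance hypotheses. These analyses compare JFB with the gradient, so their conclusions are local. Ours compares JFB with the best network. Stopping the forward pass at a random depth is used in recycling \citep{jumper2021}, and the telescoping that makes it work also underlies expected fixed points \citep{zhang2025}.

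\medskip
\noindent\textbf{Single Neurons and Recursive Estimation}.
Matching losses are due to \citet{auer1995}; see \citet{blondel2020} for the general form. At $\kappa=0$, our upper bound and its proof reduce to the relative loss bounds of \citet{kivinen2001}, and the update is that of GLM-tron \citep{kakade2011}. In linear system identification, updates that ignore the feedback derivative have long been known to be consistent under a positive-real condition \citep{ljung1977}. The constant $1/(1-\kappa^2)$ also appears in temporal-difference learning \citep{tsitsiklis1999}, where \citet{mou2023} study its statistical optimality. There the operator is part of the problem, and its fixed point is approximated in a subspace. Here the operator is the hypothesis, and the barrier is computational.

\medskip
\noindent\textbf{Hardness of Learning}.
\citet{daniely2016} derives hardness of learning halfspaces by matching a parity with a low-degree polynomial on typical Hamming weights. \citet{diakonikolas2022} rule out constant factors for one neuron under the squared error. Lemma~\ref{lem:labels} is a variant of these results, which we prove in the form that we need. They do not by themselves give a lower bound here, since one neuron without feedback is a convex problem under the matching loss. Our reduction from Label Cover uses the standard device of querying several neighbors of one vertex \citep{feige1998}.

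\section{Preliminaries}
Pairs $(d,y)$ are drawn from an unknown distribution $\mathbb{P}_{\rm true}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. All maps and selection rules are taken to be measurable.

\begin{definition}[Matching Loss]
Let $G\colon\R^n\to\R$ be convex with a $1$-Lipschitz gradient $\sigma=\nabla G$, and let $G^*$ be its convex conjugate. For labels with $G^*(y)<\infty$, the \emph{matching loss} of a pre-activation $z$ is
\[
\ell(z,y)=G(z)+G^*(y)-\langle z,y\rangle .
\]
It is nonnegative, and $\nabla_z\ell(z,y)=\sigma(z)-y$.
\end{definition}

\begin{remark}
The identity gives $\ell=\frac12\|z-y\|^2$, and the softmax with one-hot labels gives the cross-entropy. Every nondecreasing $1$-Lipschitz activation applied coordinatewise is covered, as is every projection onto a closed convex set that contains the labels. For ReLU and $y\ge0$,
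\begin{equation}
\ell(z,y)=\tfrac12\|\sigma(z)-y\|^2+\langle y,\sigma(-z)\rangle .
\label{eq:relu_loss}
\end{equation}
\end{remark}

\begin{definition}[Forward Pass and Risk]
A forward pass computes a state $\bar x$ from $(\psi,d)$ and outputs $z=A_\psi(\bar x;d)$. We use two kinds.
\begin{itemize}
\item In the \emph{fixed point pass}, $\bar x$ is a solution of \eqref{eq:fixed_point}. A solution is assumed to exist, and any rule may choose among several.
\item In the \emph{random depth pass}, $J$ is uniform on $\{1,\dots,K\}$, and $\bar x$ results from $J-1$ applications of $T_\psi(\cdot\,;d)$ to the zero vector. The iteration need not converge.
\end{itemize}
The risk under the chosen pass is $\cL(\psi)=\E\,\ell(z,y)$. When fixed points are unique, $\cL^\star(\psi)$ is the risk under the fixed point pass.
\end{definition}

\begin{definition}[Jacobian-Free Backpropagation]
The JFB direction is the gradient of $\ell(A_\psi(\bar x;d),y)$ with $\bar x$ held constant,
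\begin{equation}
g=\partial_\psi A_\psi(\bar x;d)^\top\big(\sigma(z)-y\big).
\label{eq:jfb}
\end{equation}
Starting from $\psi_1\in\Psi$, step $t=1,\dots,N$ computes $g_t$ at $\psi_t$ on a fresh sample and sets $\psi_{t+1}=\Pi_\Psi(\psi_t-\eta g_t)$, where $\Pi_\Psi$ is the Euclidean projection. The output $\hat\psi$ is drawn uniformly from $\psi_1,\dots,\psi_N$.
\end{definition}

\begin{definition}[Efficient Learner and Threshold]
\label{def:threshold}
For a set $\cW$ of square matrices of norm less than one, let $\cH(\cW)$ be the class of ReLU networks with $A_\psi(x;d)=Wx+Ud+b$ and $W\in\cW$. Given $B\ge1$, let $\OPT$ be the infimum of $\cL^\star$ over its members with $\|U\|_F^2+\|b\|^2\le B^2$.

An \emph{efficient learner} receives $n,m,B,\epsilon$ and samples. In time $\mathrm{poly}(n,m,B,1/\epsilon)$, it outputs a possibly randomized predictor $d\mapsto\hat z(d)$ that can be evaluated in such time. It has \emph{ratio} $\rho$ if
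\[
\E\,\ell(\hat z(d),y)\le\rho\cdot\OPT+\epsilon
\]
for all distributions with $\|d\|\le1$, $\|y\|\le1$ and $y\ge0$. The expectation includes the training samples. The \emph{threshold} of the class is the infimum of the ratios of efficient learners.
\end{definition}

\begin{remark}
Without the time limit, a covering argument as in \citet{fung2024} gives ratio $1$ from polynomially many samples whenever $\cW$ is uniformly contractive. A threshold above $1$ is therefore a purely computational effect. As usual, we disregard rounding when counting the cost of JFB.
\end{remark}

We use one external theorem. A \emph{Label Cover} instance consists of a bipartite graph on $V\cup V'$ in which all vertices of $V$ have the same degree, alphabets $\Gamma$ and $\Sigma$, and a map $\pi_{vw}\colon\Sigma\to\Gamma$ for each edge $(v,w)\in V\times V'$. A labeling assigns letters of $\Gamma$ to $V$ and letters of $\Sigma$ to $V'$. It satisfies $(v,w)$ if $\pi_{vw}$ sends the letter of $w$ to the letter of $v$.

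\begin{theorem}[Label Cover; \citealp{arora1998,raz1998,feige1998}]
\label{thm:label_cover}
For every $\delta>0$, there are finite alphabets for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a $\delta$ fraction of the edges.
\end{theorem}

\section{Efficient Learning of Implicit Networks}
We list the hypotheses first, then three lemmas, and then the main theorems. Appendix~\ref{sec:proofs} contains the proofs.

\begin{assumption}[Layer]
\label{as:layer}
The set $\Psi$ is closed and convex, and $\cX\subset\R^n$ contains every state at which the forward pass evaluates the layer. The layer is differentiable in $\psi$, and for all $\psi,\psi'\in\Psi$, $x\in\cX$ and $d\in\mathcal{D}$,
\[
\|\partial_\psi A_\psi(x;d)\|\le L_\psi,\qquad
\big\|A_{\psi'}(x;d)-A_\psi(x;d)-\partial_\psi A_\psi(x;d)(\psi'-\psi)\big\|\le\zeta .
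\]
\end{assumption}

\begin{assumption}[Comparison Network]
\label{as:comparator}
The parameter $\psi^\circ\in\Psi$ is such that $A_{\psi^\circ}(\cdot\,;d)$ is $\kappa$-Lipschitz for all $d\in\mathcal{D}$, with $\kappa<1$. We write $x^\circ=x^\star_{\psi^\circ,d}$ and $z^\circ=A_{\psi^\circ}(x^\circ;d)$.
\end{assumption}

\begin{assumption}[Subexponential Hardness of Learning Parity with Noise]
\label{as:lpn}
Fix any $\nu\in(0,\frac12)$ and $c>0$, and let $s\in\{0,1\}^q$ be uniform. One oracle returns independent pairs $(u,\langle s,u\rangle+e \bmod 2)$, with $u$ uniform in $\{0,1\}^q$ and independent noise $e\sim\mathrm{Bernoulli}(\nu)$. Another returns uniform elements of $\{0,1\}^{q+1}$. No randomized algorithm with running time $2^{\mathcal{O}(\sqrt q\log q)}$ distinguishes them with advantage $c$ for all large $q$.
\end{assumption}

Layers that are affine in $\psi$ have $\zeta=0$, however they depend on $x$ and $d$. The choice $\Psi=\R^p$ is allowed. For $Wx+Ud+b$ with bounded inputs, for instance, Assumption~\ref{as:layer} then holds as soon as $\sigma$ has bounded range. Assumption~\ref{as:comparator} concerns $\psi^\circ$ alone. Assumption~\ref{as:lpn} is used only for lower bounds. The fastest known algorithms for this problem take time $2^{\mathcal{O}(q/\log q)}$ \citep{blum2003}.

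\newcommand{\lemLoss}{For all $z,z'\in\R^n$ and every label $y$,
\[
\ell(z,y)\ge\tfrac12\|\sigma(z)-y\|^2
\quad\text{and}\quad
\langle\sigma(z)-y,z-z'\rangle\ge\ell(z,y)-\ell(z',y)+\tfrac12\|\sigma(z)-\sigma(z')\|^2 .
\]}
\begin{lemma}[Properties of the Matching Loss]
\label{lem:loss}
\lemLoss
\end{lemma}

\newcommand{\lemSubgradient}{Under Assumptions~\ref{as:layer} and~\ref{as:comparator}, let $\psi\in\Psi$, $\bar x\in\cX$ and $z=A_\psi(\bar x;d)$. The direction $g$ in \eqref{eq:jfb} satisfies
\[
\langle g,\psi-\psi^\circ\rangle\ge(1-\kappa^2-\zeta)\,\ell(z,y)-\ell(z^\circ,y)-\frac\zeta2-\frac{\|\bar x-x^\circ\|^2-\|\sigma(z)-x^\circ\|^2}{2}.
\]}
\begin{lemma}[JFB is an Approximate Subgradient]
\label{lem:subgradient}
\lemSubgradient
\end{lemma}

For an affine layer at a fixed point, we have $\zeta=0$ and $\sigma(z)=\bar x$, so the lemma reads
\begin{equation}
\langle g,\psi-\psi^\circ\rangle\ge(1-\kappa^2)\,\ell(z,y)-\ell(z^\circ,y).
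\label{eq:clean}
\end{equation}
This holds however far $\psi$ is from $\psi^\circ$.

\newcommand{\lemLabels}{Fix $\beta,\nu\in(0,\frac12)$. There are $m,B\le2^{\mathcal{O}(\sqrt q\log q)}$ such that each nonzero $s\in\{0,1\}^q$ has an associated distribution $\mathbb{P}_s$ of pairs $(d,\xi)\in\R^m\times\{0,1\}$ and a vector $w_s\in\R^m$ with the following properties.
\begin{enumerate}
\item[(i)] $\|d\|\le1$, $\|w_s\|\le B$ and $\Pr[\xi=1]=\beta$.
\item[(ii)] The value $\chi=\max\{\langle w_s,d\rangle,0\}$ lies in $\{0,1\}$, and $\Pr[\chi\ne\xi]\le4\nu$.
\item[(iii)] Under Assumption~\ref{as:lpn}, for every $c>0$, no algorithm with running time $2^{\mathcal{O}(\sqrt q\log q)}$, given samples from $\mathbb{P}_s$ and a fresh input $d$, returns $\hat\xi$ with $\E(\hat\xi-\xi)^2\le\beta(1-\beta)-c$ for all large $q$ and all $s\ne0$.
\end{enumerate}}
\begin{lemma}[Unpredictable Labels Close to One Neuron]
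\label{lem:labels}
\lemLabels
\end{lemma}

The next three theorems together form our main result.

\newcommand{\thmUpper}{Under Assumptions~\ref{as:layer} and~\ref{as:comparator}, let $\eta>0$ be such that $\gamma=1-\kappa^2-\eta L_\psi^2-\zeta>0$. For every $\mathbb{P}_{\rm true}$ and $\psi_1\in\Psi$, the output of JFB satisfies
\[
\E\,\cL(\hat\psi)\le\frac1\gamma\left(\cL^\star(\psi^\circ)+\frac{\|\psi^\circ-\psi_1\|^2}{2\eta N}+\frac\zeta2+\Delta\right),
\]
where $\Delta=0$ for the fixed point pass and $\Delta=\E\|x^\circ\|^2/(2K)$ for the random depth pass. If the fixed point pass is used and all losses are at most $C_\ell$, then with probability at least $1-\delta$ the average $\frac1N\sum_t\cL(\psi_t)$ obeys the same bound with $\Delta=C_\ell\sqrt{2\log(1/\delta)/N}$.}
\begin{theorem}[Risk Bound for JFB]
\label{thm:upper}
\thmUpper
\end{theorem}

For an affine layer, the fixed point pass and $\eta\asymp N^{-1/2}$, the bound is $\cL^\star(\psi^\circ)/(1-\kappa^2)+\mathcal{O}(N^{-1/2})$. To state the converse, let $\mu=\sqrt{1-\kappa^2}$ and
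\begin{equation}
W_+=\kappa\begin{pmatrix}\kappa&-\mu\\ \mu&\kappa\end{pmatrix},\qquad
W_-=\kappa\begin{pmatrix}-\kappa&\mu\\ \mu&\kappa\end{pmatrix}.
\label{eq:gadgets}
\end{equation}
These are a rotation and a reflection, each scaled by $\kappa$.

\newcommand{\thmLPN}{Under Assumption~\ref{as:lpn}, let $\kappa\in(0,1)$ and let $\cW$ contain $W_+$ or $W_-$. No efficient learner for $\cH(\cW)$ has ratio $\rho<1/(1-\kappa^2)$. If the first of the two neurons is omitted from the loss, no efficient learner has a finite ratio.}
\begin{theorem}[Optimality Among All Efficient Learners]
\label{thm:lpn}
\thmLPN
\end{theorem}

\newcommand{\thmNP}{For all $\kappa,\epsilon\in(0,1)$, there are a dimension $n$ and a piecewise linear $\kappa$-contraction $F\colon\R^n\to\R^n$ with the following property. Let $T_\psi(x;d)=F(x)+d\psi$, where the inputs are matrices $d\in\R^{n\times p}$ with $\|d\|\le1$, and let $\hat\cL(\psi)$ be the average of $\frac12\|x^\star_{\psi,d}-y\|^2$ over a training set. It is NP-hard to distinguish between
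\begin{enumerate}
\item[(a)] training sets with $\hat\cL(\psi)\le(1-\kappa^2)/2$ for some $\psi$ with $\|\psi\|\le\sqrt p$, and
\item[(b)] training sets with $\hat\cL(\psi)\ge(1-\epsilon)/2$ for all $\psi\in\R^p$.
\end{enumerate}}
\begin{theorem}[NP-Hardness for the Squared Loss]
\label{thm:np}
\thmNP
\end{theorem}

The layer in Theorem~\ref{thm:np} has $\sigma$ equal to the identity, $L_\psi=1$ and $\zeta=0$. Theorem~\ref{thm:upper}, applied to the empirical distribution, therefore reaches the factor $1/(1-\kappa^2)$ on these instances in polynomial time, up to an arbitrarily small additive error.

Our setting has two restrictions, and neither can simply be dropped. The loss must see the whole state, by the second part of Theorem~\ref{thm:lpn}. Hidden ReLU units are still allowed if their activity is penalized, since by \eqref{eq:relu_loss} this amounts to giving them the label zero. Also, the matching loss cannot be replaced by the squared error after a ReLU, for which Lemma~\ref{lem:labels} excludes every finite ratio even at $\kappa=0$.

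\begin{remark}[Comparison with Exact Gradients]
For affine layers, averaging \eqref{eq:clean} shows that \emph{every} parameter at which the mean JFB direction vanishes has risk at most $\cL^\star(\psi^\circ)/(1-\kappa^2)$. Critical points of the risk have no such property. Take the squared loss, the label $y=0$, and the $\kappa$-contraction
\[
T_\psi(x)=\big(\psi,\ \kappa\mu\,\mathrm{dist}(x_1,2\mathbb{Z})+\kappa^2x_2\big),\qquad\psi\in\R .
\]
Then $2\cL^\star(\psi)=\psi^2+(\kappa/\mu)^2\,\mathrm{dist}(\psi,2\mathbb{Z})^2$. The minimum is zero, yet for $\kappa^2>\frac12$ there is a strict local minimum with positive risk at $\psi=2\kappa^2$. Gradient descent with exact implicit differentiation thus has no finite ratio from an arbitrary initialization.
\end{remark}

\section{Example Architectures}
\label{sec:examples}
We now compute the threshold for three families that parallel the examples of \citet{fung2024}. In each case JFB attains the stated ratio unconditionally, and Assumption~\ref{as:lpn} is needed only to exclude smaller ones.

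\subsection{Single-Layer Contractive Implicit Network}
Spectral normalization restricts the layer $\sigma(Wx+Ud+b)$ to $\cW_\kappa=\{W:\|W\|\le\kappa\}$, with $\kappa\in(0,1)$.

\newcommand{\lemSingle}{JFB is an efficient learner for $\cH(\cW_\kappa)$ with ratio $1/(1-\kappa^2)$. Under Assumption~\ref{as:lpn}, this ratio is the threshold.}
\begin{lemma}[Threshold for Contractive Networks]
\label{lem:single}
\lemSingle
\end{lemma}

At the value $\kappa=0.9$ used in the experiments of \citet{fung2024}, the threshold is $100/19\approx5.26$.

The upper bound extends to a layer that is itself a wide network. Let
\[
A_\psi(x;d)=h^{-1/2}\sum_{i=1}^h a_i\,\phi\big(\langle\psi^{(i)},(x,d)\rangle\big),
\]
with fixed unit vectors $a_i$ and $|\phi'|,|\phi''|\le1$. Suppose that $\|(x,d)\|\le C$ on $\cX\times\mathcal{D}$ and that $\Psi$ is a ball of radius $R$. The Cauchy--Schwarz inequality and Taylor's formula give $L_\psi=C$ and $\zeta=2C^2R^2/\sqrt h$, so the factor in Theorem~\ref{thm:upper} approaches that of an affine layer as $h$ grows.

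\subsection{Monotone Equilibrium Network}
The forward-backward iteration of \citet{winston2020} has recurrent matrix $I-\alpha M$, where $M$ is strongly monotone. For $0<\lambda<\Lambda$, take the usual step size $\alpha=\lambda/\Lambda^2$ and
\[
\cW_{\rm mon}=\big\{I-\alpha M:\ \|M\|\le\Lambda,\ \langle x,Mx\rangle\ge\lambda\|x\|^2\text{ for all }x\big\}.
\]
Here and in the next example, JFB updates the recurrent matrix itself, not a factorization of it.

\newcommand{\lemMON}{JFB is an efficient learner for $\cH(\cW_{\rm mon})$ with ratio $\Lambda^2/\lambda^2$. Under Assumption~\ref{as:lpn}, this ratio is the threshold.}
\begin{lemma}[Threshold for Monotone Networks]
\label{lem:mon}
\lemMON
\end{lemma}

\subsection{Gradient-Descent Based Network}
Suppose that the network solves the learned variational problem
\[
\min_{x\ge0}\ \tfrac12x^\top Hx-\langle Ud+b,x\rangle,\qquad I\preceq H\preceq QI,
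\]
by projected gradient descent with step size $\alpha=2/(Q+1)$, where $H$ is symmetric and $Q>1$. Let $\cW_{\rm gd}$ be the resulting set of matrices $I-\alpha H$.

\newcommand{\lemGD}{JFB is an efficient learner for $\cH(\cW_{\rm gd})$ with ratio $(Q+1)^2/(4Q)$. Under Assumption~\ref{as:lpn}, this ratio is the threshold.}
\begin{lemma}[Threshold for Learned Gradient Descent]
\label{lem:gd}
\lemGD
\end{lemma}

The threshold is therefore linear in the condition number for optimization layers and quadratic in it for monotone layers. Theorem~\ref{thm:upper} also applies to the unconstrained Tikhonov network of \citet{fung2024}, with the matrix $R^\top R$ of the regularizer as the parameter. We do not claim a lower bound for that linear architecture.

\section{Comparison with Unrolled Networks}
An unrolled or recurrent network applies the same kind of layer $K$ times:
\[
x^0=0,\qquad z^j=A_\psi(x^{j-1};d^j),\qquad x^j=\sigma(z^j),\qquad j=1,\dots,K .
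\]
A sample now consists of inputs $d^1,\dots,d^K$ and targets $y^1,\dots,y^K$, which may vary with $j$. Untied weights are included, because $d^j$ can encode $j$. The risk is $\cL_K(\psi)=\E\sum_j\ell(z^j,y^j)$. Definition~\ref{def:threshold} carries over, with its bounds imposed at each step, with predictors that see only the inputs, and with any fixed $\kappa>0$. Let
\[
S_K=1+\kappa^2+\dots+\kappa^{2(K-1)} .
\]
The analogue of JFB stops the gradient between steps and uses the weighted direction
\begin{equation}
g=\sum_{j=1}^K\frac{S_{K-j+1}}{S_K}\,\partial_\psi A_\psi(x^{j-1};d^j)^\top(x^j-y^j).
\label{eq:weighted}
\end{equation}

\newcommand{\thmUnrolled}{Let $K\ge2$ and $\kappa>0$.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{as:layer} holds with $\zeta=0$, that $\psi^\circ\in\Psi$, and that $A_{\psi^\circ}$ is $\kappa$-Lipschitz in $x$. If $0<\eta KL_\psi^2<1/S_K$, then JFB with the direction \eqref{eq:weighted} satisfies
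\[
\E\,\cL_K(\hat\psi)\le\frac{1}{1/S_K-\eta KL_\psi^2}\left(\cL_K(\psi^\circ)+\frac{\|\psi^\circ-\psi_1\|^2}{2\eta N}\right).
\]
\item[(b)] Under Assumption~\ref{as:lpn}, the threshold of unrolled ReLU networks with $\|W\|\le\kappa$ is exactly $S_K$. If only step $K$ enters the loss, no efficient learner has a finite ratio.
\end{enumerate}}
\begin{theorem}[Threshold at Finite Depth]
\label{thm:unrolled}
\thmUnrolled
\end{theorem}

The threshold increases to the implicit value $1/(1-\kappa^2)$ when $\kappa<1$. It equals $K$ when $\kappa=1$ and grows exponentially when $\kappa>1$. The two models differ in the supervision they need. An implicit network has a finite threshold from its final output alone, while an unrolled network whose steps may differ does not, even at depth two.

\section{Conclusion}
For layers that are affine in their parameters and trained with a matching loss, introducing feedback with contraction constant $\kappa$ raises the best polynomial-time ratio from $1$ to exactly $1/(1-\kappa^2)$. Jacobian-free backpropagation attains this ratio, so more accurate derivatives cannot improve it in the worst case. Contractivity is needed only of the network that one competes with.

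The lower bounds rest on complexity assumptions and use worst-case distributions, so better ratios may be possible for particular input distributions or activations. For the squared loss, we have proved optimality only among algorithms that output weights. We also do not know whether the upper bound extends to deep layers that are far from affine in their parameters.

\appendix
\section{Proofs}
\label{sec:proofs}
Each statement is repeated above its proof.

\subsection{Proof of Lemma~\ref{lem:loss}}
\noindent\textbf{Lemma~\ref{lem:loss}.} {\itshape\lemLoss}
\begin{proof}
The function $\ell(\cdot,y)$ is nonnegative and has a $1$-Lipschitz gradient, which equals $v=\sigma(z)-y$ at $z$. Hence $0\le\ell(z-v,y)\le\ell(z,y)-\frac12\|v\|^2$, which is the first inequality.

Let $x=\sigma(z)$. Then $G^*(x)=\langle z,x\rangle-G(z)$, so
\[
\ell(z',x)=G(z')-G(z)+\langle z-z',x\rangle,\qquad
\ell(z,y)-\ell(z',y)=G(z)-G(z')-\langle z-z',y\rangle .
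\]
Adding these gives $\langle x-y,z-z'\rangle=\ell(z,y)-\ell(z',y)+\ell(z',x)$. Now apply the first inequality to $\ell(z',x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:subgradient}}
\noindent\textbf{Lemma~\ref{lem:subgradient}.} {\itshape\lemSubgradient}
\begin{proof}
Let $x=\sigma(z)$, and let $a=A_{\psi^\circ}(\bar x;d)$ be the comparison layer evaluated at the state of the trained network. By Assumption~\ref{as:layer},
\begin{align*}
\langle g,\psi-\psi^\circ\rangle
&=\big\langle x-y,\ \partial_\psi A_\psi(\bar x;d)(\psi-\psi^\circ)\big\rangle\\
&\ge\langle x-y,z-z^\circ\rangle+\langle x-y,z^\circ-a\rangle-\zeta\|x-y\| .
\end{align*}
Since $\sigma(z^\circ)=x^\circ$, Lemma~\ref{lem:loss} gives
\[
\langle x-y,z-z^\circ\rangle\ge\ell(z,y)-\ell(z^\circ,y)+\tfrac12\|x-x^\circ\|^2 .
\]
Assumption~\ref{as:comparator} gives $\|z^\circ-a\|\le\kappa\|\bar x-x^\circ\|$. Using Young's inequality and Lemma~\ref{lem:loss},
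\[
\langle x-y,z^\circ-a\rangle\ge-\tfrac{\kappa^2}{2}\|x-y\|^2-\tfrac12\|\bar x-x^\circ\|^2\ge-\kappa^2\ell(z,y)-\tfrac12\|\bar x-x^\circ\|^2 .
\]
Finally, $\|x-y\|\le\frac12+\frac12\|x-y\|^2\le\frac12+\ell(z,y)$. The three estimates add up to the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:labels}}
\noindent\textbf{Lemma~\ref{lem:labels}.} {\itshape\lemLabels}
\begin{proof}
\textbf{Step 1: the distribution.}
Choose $C$ with $2e^{-2C^2}\le\nu$, and let $D=2\lceil C\sqrt q\rceil+2$. Let $m\le(q+1)^D$ be the number of subsets of $\{1,\dots,q\}$ of size at most $D$, and define
\[
d(u)=\frac1m\Big(\prod_{i\in I}u_i\Big)_{|I|\le D}\in\R^m,\qquad u\in\{0,1\}^q .
\]
Then $\|d(u)\|\le1$. To sample from $\mathbb{P}_s$, draw $\xi\sim\mathrm{Bernoulli}(\beta)$, query the noisy parity oracle until it returns a pair $(u,\xi')$ with $\xi'=\xi$, and output $(d(u),\xi)$. Since $s\ne0$, each query succeeds with probability $\frac12$.

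\textbf{Step 2: the neuron.}
Let $k(u)=\sum_is_iu_i$, computed over the integers. Call an integer in $\{0,\dots,q\}$ \emph{typical} if it is within $C\sqrt q$ of $\frac12\sum_is_i$, and put
\[
f(u)=1-\prod_{j\text{ odd and typical}}\big(k(u)-j\big)^2 .
\]
The product is a nonnegative integer. Hence $f(u)=1$ if $k(u)$ is odd and typical, and $f(u)\le0$ otherwise. The polynomial $f$ has degree at most $D$, and the absolute values of its coefficients sum to at most $1+(2q)^D$. Replacing each $u_i^2$ by $u_i$ preserves both bounds. Thus $f(u)=\langle w_s,d(u)\rangle$ with $\|w_s\|\le B:=m(1+(2q)^D)$. This proves (i) and shows that $\chi\in\{0,1\}$.

If $k(u)$ is typical and the noise bit is zero, then $\chi$ equals the bit returned by the oracle. By Hoeffding's inequality, one of these two conditions fails with probability at most $2\nu$ in a single query. Conditioning on an event of probability $\frac12$ at most doubles this, which proves (ii).

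\textbf{Step 3: the distinguisher.}
Suppose that an algorithm violates (iii). Given either oracle from Assumption~\ref{as:lpn}, use Step 1 to generate its samples and a test pair $(d,\xi)$. Run it within its time bound, clip its answer $\hat\xi$ to $[0,1]$, and accept with probability $(\hat\xi-\xi)^2$. Clipping does not increase the error, so for the parity oracle with $s\ne0$ we accept with probability at most $\beta(1-\beta)-c$. For the uniform oracle, $\xi$ is independent of $d$ and of the samples, so we accept with probability at least $\mathrm{Var}(\xi)=\beta(1-\beta)$.

To bound the running time, abort if any sample needs more than $q$ queries. This event and the event $s=0$ have total probability at most $2^{\mathcal{O}(\sqrt q\log q)}2^{-q}=o(1)$. The advantage is therefore at least $c/2$ for large $q$, contradicting Assumption~\ref{as:lpn}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
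\noindent\textbf{Theorem~\ref{thm:upper}.} {\itshape\thmUpper}
\begin{proof}
Use the subscript $t$ for quantities at step $t$, and set
\[
\ell_t=\ell(z_t,y_t),\quad
\ell_t^\circ=\ell(z_t^\circ,y_t),\quad
V_t=\frac{\|\psi_t-\psi^\circ\|^2}{2\eta},\quad
\Delta_t=\frac{\|\bar x_t-x_t^\circ\|^2-\|\sigma(z_t)-x_t^\circ\|^2}{2}.
\]
Since $\Pi_\Psi$ is nonexpansive and fixes $\psi^\circ$,
\begin{equation}
V_{t+1}\le V_t-\langle g_t,\psi_t-\psi^\circ\rangle+\tfrac\eta2\|g_t\|^2 .
\label{eq:potential}
\end{equation}
Lemma~\ref{lem:loss} gives $\|g_t\|^2\le2L_\psi^2\ell_t$. Together with Lemma~\ref{lem:subgradient}, this yields
\begin{equation}
V_{t+1}+\gamma\ell_t\le V_t+\ell_t^\circ+\tfrac\zeta2+\Delta_t .
\label{eq:step}
\end{equation}

For the fixed point pass, $\sigma(z_t)=\bar x_t$, so $\Delta_t=0$. For the random depth pass, condition on $\psi_t$ and $(d_t,y_t)$, and let $x^0=0,x^1,\dots,x^K$ be the iterates of $T_{\psi_t}(\cdot\,;d_t)$. Then $\bar x_t=x^{J-1}$ and $\sigma(z_t)=x^J$, so
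\[
\E_J\,\Delta_t=\frac1{2K}\sum_{j=1}^K\big(\|x^{j-1}-x_t^\circ\|^2-\|x^j-x_t^\circ\|^2\big)\le\frac{\|x_t^\circ\|^2}{2K}.
\]
Average \eqref{eq:step} over $J$ if applicable, and then over all other randomness. Because $\psi_t$ is independent of the sample and depth drawn at step $t$,
\[
\E V_{t+1}+\gamma\,\E\cL(\psi_t)\le\E V_t+\cL^\star(\psi^\circ)+\tfrac\zeta2+\Delta .
\]
We may assume that $\cL^\star(\psi^\circ)$ and $\Delta$ are finite, and then every term is finite by induction. Summing over $t$ and dividing by $\gamma N$ proves the first claim.

For the second claim, let $X_t=\gamma(\cL(\psi_t)-\ell_t)+\ell_t^\circ-\cL^\star(\psi^\circ)$. These are martingale differences, and given the past each lies in an interval of length $2C_\ell$. By the Azuma--Hoeffding inequality, $\sum_tX_t\le C_\ell\sqrt{2N\log(1/\delta)}$ with probability at least $1-\delta$. Summing \eqref{eq:step} gives
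\[
\gamma\sum_t\cL(\psi_t)\le N\cL^\star(\psi^\circ)+V_1+\tfrac{N\zeta}{2}+\sum_tX_t,
\]
and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lpn}}
\noindent\textbf{Theorem~\ref{thm:lpn}.} {\itshape\thmLPN}
\begin{proof}
Draw $(d,\xi)$ from the distribution $\mathbb{P}_s$ of Lemma~\ref{lem:labels}, with $\beta$ and $\nu$ to be chosen, and use the label $y=(0,\xi)$.

\textbf{Step 1: a good network exists.}
Let $W\in\cW$ be one of the matrices in \eqref{eq:gadgets}, let $b=0$, and let $Ud=(\kappa\mu\langle w_s,d\rangle,0)$. Then $\|U\|_F\le B$. Put $v=(\kappa\mu,\kappa^2)$. Since $\kappa^2+\mu^2=1$,
\[
W_\pm v=(0,\kappa^2),\qquad \|v\|^2=\kappa^2,\qquad \|v-(0,1)\|^2=\kappa^2\mu^2+\mu^4=\mu^2 .
\]
If $\chi=1$, then $Wv+Ud=v\ge0$, so $v$ is the fixed point. If $\chi=0$, then $Ud\le0$, so $0$ is the fixed point. In both cases the fixed point is $\chi v$.

Only the first pre-activation can be negative, and its label is zero. By \eqref{eq:relu_loss}, twice the loss is $\|\chi v-(0,\xi)\|^2$. This is $0$ if $\chi=\xi=0$, it is $\mu^2$ if $\chi=\xi=1$, and it is at most $1$ otherwise. Therefore
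\[
2\,\OPT\le\beta\mu^2+4\nu .
\]

\textbf{Step 2: a better ratio would predict $\xi$.}
Suppose that an efficient learner has ratio $\rho$ with $\rho\mu^2<1$. Let $\hat\xi$ be the second coordinate of $\sigma(\hat z(d))$. By Lemma~\ref{lem:loss},
\begin{equation}
\E(\hat\xi-\xi)^2\le2\,\E\,\ell(\hat z(d),y)\le\rho\mu^2\beta+4\rho\nu+2\epsilon .
\label{eq:contradiction}
\end{equation}
Choose $0<\beta<\min\{\frac12,1-\rho\mu^2\}$. Then choose constants $\nu,\epsilon>0$ so small that the right-hand side is less than $\beta(1-\beta)$. The learner runs in time $\mathrm{poly}(m,B)=2^{\mathcal{O}(\sqrt q\log q)}$, which contradicts Lemma~\ref{lem:labels}(iii).

\textbf{Step 3: a hidden neuron.}
If the first neuron is omitted from the loss, multiply $U$ and $B$ by $\kappa^{-2}$. The second coordinates of the fixed point and of its pre-activation both become $\chi$, so $2\,\OPT\le4\nu$. The first term on the right of \eqref{eq:contradiction} disappears, and the contradiction follows for every finite $\rho$ with $\beta=\frac14$.
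\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}
\noindent\textbf{Theorem~\ref{thm:np}.} {\itshape\thmNP}
\begin{proof}
Let $c=\kappa/\mu$. Choose $\tau\in(0,1)$ such that $1/\tau$ is an integer and $16c^2\tau^2\le\epsilon$, and let $r=\tau^{-2}$. We reduce from Theorem~\ref{thm:label_cover} with $\delta=\tau^{14}$.

\textbf{Step 1: the layer.}
A state is a pair $x=(h,o)$, with $h\in\R^{\{1,\dots,r\}\times\Gamma\times\Sigma}$ and $o\in\R$. Define
\[
P(h)=\tau\max_{k\in\Gamma}\sum_{i=1}^r\max_{a\in\Sigma}|h_{i,k,a}|,\qquad
F(h,o)=\big(0,\ \kappa\mu P(h)+\kappa^2o\big).
\]
The function $P$ is a norm with $P(h)\le\tau\sqrt r\,\|h\|=\|h\|$, so it is $1$-Lipschitz. By the Cauchy--Schwarz inequality, $F$ has Lipschitz constant at most $\kappa\sqrt{\mu^2+\kappa^2}=\kappa$.

\textbf{Step 2: the training set.}
The parameter is $\psi=(\psi_w)_{w\in V'}$, with $\psi_w\in\R^\Sigma$. There is one training example for each tuple $(v,w_1,\dots,w_r)$, where $v\in V$ and the $w_i$ are neighbors of $v$, with repetitions allowed. There are polynomially many tuples. Below, $\E$ and $\Pr$ refer to a uniform tuple, so $v$ is uniform and the $w_i$ are independent uniform neighbors of $v$.

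Every label is $y=(0,1)$. The input is the matrix $d$ given by $d\psi=(h,0)$, where
\[
h_{i,k,a}=\tau\,\psi_{w_i}(a)\,\mathbf{1}[\pi_{vw_i}(a)=k].
\]
We have $\|h\|^2=\frac1r\sum_i\|\psi_{w_i}\|^2\le\|\psi\|^2$, so $\|d\|\le1$. The fixed point is $(h,cP(h))$, and hence
\begin{equation}
2\hat\cL(\psi)=\E\big[\|h\|^2+(1-cP(h))^2\big].
\label{eq:np_loss}
\end{equation}
Also $P(h)=\max_k\frac1r\sum_iM_i(k)$, where $M_i(k)=\max\{|\psi_{w_i}(a)|:\pi_{vw_i}(a)=k\}$ and an empty maximum is zero.

\textbf{Step 3: satisfiable instances.}
Given a labeling that satisfies all edges, let $\psi_w$ be $\kappa\mu$ times the indicator vector of the letter of $w$. Then $\|\psi\|\le\sqrt p$, and $\|h\|=P(h)=\kappa\mu$ for every tuple. By \eqref{eq:np_loss},
\[
2\hat\cL(\psi)=\kappa^2\mu^2+(1-\kappa^2)^2=1-\kappa^2 .
\]

\textbf{Step 4: instances of value at most $\delta$.}
Let $\psi$ be arbitrary, and let $R^2=\E\|h\|^2=\E\|\psi_{w_1}\|^2$ with $R\ge0$. We claim that
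\begin{equation}
\E P(h)\le4\tau R .
\label{eq:soundness}
\end{equation}
By homogeneity, it suffices to treat $R=1$. Define the list $I_w=\{a:|\psi_w(a)|\ge\tau\}$ if $\|\psi_w\|\le1/\tau$, and $I_w=\emptyset$ otherwise. Every list has at most $\tau^{-4}$ elements. Write $I^i=\pi_{vw_i}(I_{w_i})$.

Consider the following random labeling. Each $w\in V'$ receives a uniform letter of $I_w$. Each $v\in V$ picks a uniform neighbor $w'$ and a fresh uniform letter $a'\in I_{w'}$, and receives $\pi_{vw'}(a')$. Arbitrary letters are used where a list is empty. The expected fraction of satisfied edges is at least $\tau^8\Pr[I^1\cap I^2\ne\emptyset]$, and it is at most $\delta$. By a union bound, the sets $I^1,\dots,I^r$ fail to be pairwise disjoint with probability at most $r^2\tau^{-8}\delta=\tau^2$.

For all $i$ and $k$,
\[
M_i(k)\le\tau\|\psi_{w_i}\|^2+\tau+\tau^{-1}\mathbf{1}[k\in I^i].
\]
Indeed, the first term suffices when $\|\psi_{w_i}\|>1/\tau$. Otherwise, the second term suffices when $k\notin I^i$, and the third when $k\in I^i$. The quantity $\max_k\frac1r\sum_i\mathbf{1}[k\in I^i]$ is at most $1/r=\tau^2$ when the sets are disjoint, and it never exceeds $1$. Thus
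\[
\E P(h)\le\tau+\tau+\tau^{-1}(\tau^2+\tau^2)=4\tau,
\]
which proves \eqref{eq:soundness}. Inserting \eqref{eq:soundness} into \eqref{eq:np_loss}, we obtain for every $\psi$ that
\[
2\hat\cL(\psi)\ge R^2+1-8c\tau R\ge1-16c^2\tau^2\ge1-\epsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:single}}
\noindent\textbf{Lemma~\ref{lem:single}.} {\itshape\lemSingle}
\begin{proof}
Since $W_+\in\cW_\kappa$, Theorem~\ref{thm:lpn} excludes smaller ratios. For the upper bound, run JFB with the random depth pass from $\psi_1=0$ on
\[
\Psi=\{(W,U,b):\|W\|\le\kappa,\ \|U\|_F^2+\|b\|^2\le B^2\}.
\]
The projection clips the singular values of $W$ and rescales $(U,b)$. Let $\cX$ be the ball of radius $C=\sqrt2B/(1-\kappa)$ about the origin. Since $\|Ud+b\|\le\sqrt2B$, each $T_\psi$ maps $\cX$ into itself, so $\cX$ contains all iterates and fixed points. Assumption~\ref{as:layer} holds with $L_\psi^2=C^2+2$ and $\zeta=0$. Every $\psi^\circ\in\Psi$ satisfies Assumption~\ref{as:comparator} and has $\|\psi^\circ\|^2\le n+B^2$. The zero network shows that $\OPT\le\frac12$.

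For $\epsilon\le1$, take $\eta=\epsilon\mu^4/(2L_\psi^2)$. Then $\gamma=\mu^2(1-\epsilon\mu^2/2)$, so $1/\gamma\le\mu^{-2}+\epsilon\le2\mu^{-2}$. Theorem~\ref{thm:upper} gives
\[
\E\,\cL(\hat\psi)\le\frac{\OPT}{\mu^2}+\frac\epsilon2+\frac{n+B^2}{\mu^2\eta N}+\frac{C^2}{\mu^2K}.
\]
Each of the last two terms is at most $\epsilon/4$ for some $N$ and $K$ that are polynomial in $n$, $B$, $1/\epsilon$ and $1/(1-\kappa)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mon}}
\noindent\textbf{Lemma~\ref{lem:mon}.} {\itshape\lemMON}
\begin{proof}
Let $\mu=\lambda/\Lambda$ and $\kappa=\sqrt{1-\mu^2}$. For each admissible $M$,
\[
\|(I-\alpha M)x\|^2\le(1-2\alpha\lambda+\alpha^2\Lambda^2)\|x\|^2=\kappa^2\|x\|^2 .
\]
Hence $\cW_{\rm mon}\subset\cW_\kappa$, and the learner of Lemma~\ref{lem:single} has ratio $\mu^{-2}=\Lambda^2/\lambda^2$. Conversely,
\[
I-W_+=\mu\begin{pmatrix}\mu&\kappa\\-\kappa&\mu\end{pmatrix}
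\]
has norm $\mu=\alpha\Lambda$ and symmetric part $\mu^2I=\alpha\lambda I$. Thus $W_+\in\cW_{\rm mon}$, and Theorem~\ref{thm:lpn} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gd}}
\noindent\textbf{Lemma~\ref{lem:gd}.} {\itshape\lemGD}
\begin{proof}
Let $\kappa=(Q-1)/(Q+1)$. The map $t\mapsto1-\alpha t$ sends $[1,Q]$ onto $[-\kappa,\kappa]$. Hence $\cW_{\rm gd}$ is the set of symmetric matrices in $\cW_\kappa$, and it contains $W_-$. The claim follows from Lemma~\ref{lem:single}, Theorem~\ref{thm:lpn} and the identity $1-\kappa^2=4Q/(Q+1)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unrolled}}
\noindent\textbf{Theorem~\ref{thm:unrolled}.} {\itshape\thmUnrolled}
\begin{proof}
Write $S=S_K>1$ and $c_j=S_{K-j+1}$ for $j=0,\dots,K$. Then $c_K=1$, and for $1\le j\le K$ we have $1\le c_j\le S$ and $c_{j-1}-1=\kappa^2c_j$.

\textbf{Step 1: the analogue of \eqref{eq:clean}.}
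Fix a sample, and let $z^{\circ j}$ and $x^{\circ j}$ be the pre-activations and states of the network $\psi^\circ$. Set $\ell_j=\ell(z^j,y^j)$, $\ell_j^\circ=\ell(z^{\circ j},y^j)$ and
\[
u_j=\|x^j-y^j\|,\qquad r_j=\|x^{\circ j}-y^j\|,\qquad e_j=\|x^j-x^{\circ j}\| .
\]
Note that $e_0=0$ and $u_j\le r_j+e_j$. We claim that the direction \eqref{eq:weighted} satisfies
\begin{equation}
S\langle g,\psi-\psi^\circ\rangle\ge\sum_j\ell_j-S\sum_j\ell_j^\circ .
\label{eq:finite_depth}
\end{equation}
Let $a^j=A_{\psi^\circ}(x^{j-1};d^j)$, so that $\|a^j-z^{\circ j}\|\le\kappa e_{j-1}$. Since $\zeta=0$, Lemma~\ref{lem:loss} gives
\[
S\langle g,\psi-\psi^\circ\rangle=\sum_jc_j\langle x^j-y^j,z^j-a^j\rangle\ge\sum_jc_j\big(\ell_j-\ell_j^\circ+\tfrac12e_j^2-\kappa u_je_{j-1}\big).
\]
Using $2\ell_j\ge u_j^2$, $2\ell_j^\circ\ge r_j^2$ and $1\le c_j\le S$, the left-hand side of \eqref{eq:finite_depth} minus the right-hand side is at least $\frac12\sum_jD_j$, where
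\[
D_j=(c_j-1)u_j^2+(S-c_j)r_j^2+c_je_j^2-2\kappa c_ju_je_{j-1}.
\]
Let $\omega=S/(S-1)$. We use the identity $c_j=\omega(c_j-1)+\frac{S-c_j}{S-1}$ to split the coefficient of $e_j^2$. By the Cauchy--Schwarz inequality,
\[
r_j^2+\frac{e_j^2}{S-1}\ge\frac{(r_j+e_j)^2}{S}\ge\frac{u_j^2}{S}.
\]
Since $c_j-1+(S-c_j)/S=c_j/\omega$, it follows that
\begin{align*}
D_j&\ge\frac{c_j}{\omega}u_j^2-2\kappa c_ju_je_{j-1}+\omega(c_j-1)e_j^2\\
&\ge-\omega\kappa^2c_je_{j-1}^2+\omega(c_j-1)e_j^2\\
&=\omega\big[(c_j-1)e_j^2-(c_{j-1}-1)e_{j-1}^2\big].
\end{align*}
These terms telescope to zero, because $c_K=1$ and $e_0=0$. This proves \eqref{eq:finite_depth}.

\textbf{Step 2: the upper bounds.}
The weights in \eqref{eq:weighted} are at most one, so
\[
\|g\|^2\le L_\psi^2\Big(\sum_ju_j\Big)^2\le2KL_\psi^2\sum_j\ell_j .
\]
Inserting this and \eqref{eq:finite_depth} into \eqref{eq:potential} and taking expectations gives
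\[
\E V_{t+1}+(1/S-\eta KL_\psi^2)\,\E\cL_K(\psi_t)\le\E V_t+\cL_K(\psi^\circ).
\]
Summing over $t$ proves (a).

For ReLU networks, use the set $\Psi$ from the proof of Lemma~\ref{lem:single}. All states have norm at most $\sqrt2B\sum_{j<K}\kappa^j$, so $L_\psi=\mathcal{O}(B)$ for fixed $K$ and $\kappa$. Moreover, $\OPT\le K/2$. As in that proof, an inverse polynomial $\eta$ and a polynomial $N$ give an efficient learner with ratio $S$.

\textbf{Step 3: the lower bounds.}
Use one neuron, and define
\[
\bar y=\frac{(0,\kappa,\dots,\kappa^{K-1})}{\sqrt{S-1}},\qquad
v=\frac{\sqrt{S-1}}{S}\,(1,\kappa,\dots,\kappa^{K-1}).
\]
Then $\|\bar y\|=1$ and $\|v\|^2=\langle v,\bar y\rangle=1-1/S$, so $\|v-\bar y\|^2=1/S$.

Draw $(d,\xi)$ from the distribution $\mathbb{P}_s$ of Lemma~\ref{lem:labels}. Let the input sequence be $(d,0,\dots,0)$ and the target sequence be $\xi\bar y$. The network with $W=\kappa$, $U=v_1w_s^\top$ and $b=0$ has the state sequence $\chi v$. Only its first pre-activation can be negative, and the first target is zero. By \eqref{eq:relu_loss},
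\[
2\,\OPT\le\E\|\chi v-\xi\bar y\|^2\le\beta/S+4\nu .
\]
Given an efficient learner with ratio $\rho$, let $\hat\xi=\sum_j\bar y_j\,\sigma(\hat z^j)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:loss} give
\[
\E(\hat\xi-\xi)^2\le2\,\E\sum_j\ell(\hat z^j,y^j)\le\rho\beta/S+4\rho\nu+2\epsilon .
\]
If $\rho<S$, choosing $0<\beta<\min\{\frac12,1-\rho/S\}$ and then small constants $\nu$ and $\epsilon$ contradicts Lemma~\ref{lem:labels}(iii).

If only step $K$ enters the loss, take $y^K=\xi$ and $U=\kappa^{1-K}w_s^\top$, enlarging $B$ by a constant factor if necessary. Then $z^K=x^K=\chi$, so $2\,\OPT\le4\nu$. With $\hat\xi=\sigma(\hat z^K)$ and $\beta=\frac14$, the same contradiction follows for every finite $\rho$.
\end{proof}

\end{document}
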